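# How many scenarios determine the recovery radius?

Claude

*Autonomous unpublished manuscript*

## Abstract

Carrizosa, Goerigk and Schöbel interpret recoverable robustness as a center location problem with one facility per scenario. For convex problems in $n$ variables, $n+1$ scenarios determine the optimal radius.

We ask how many are needed if the uncertainty set is itself convex, and answer this for linear problems whose data, including the matrix, are perturbed by independent sources. The worst-case number is exactly $\min\{n+1,\chi\}$. Here $\chi$ counts the chambers of a hyperplane arrangement if all sources have rank one, and is infinite otherwise. In the first case the whole biobjective problem has an exact formulation with $\chi$ recovery solutions.

If constraints may be violated by $\eta$, the number is $\Theta(\min\{n,\eta^{-\tau}\})$, where $\tau$ is a Dilworth truncation. For right-hand side uncertainty the exponent is $\tau/2$.

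## 1 Introduction

A recoverable-robust solution [LLMS09] is chosen before the data are known and repaired afterwards. Carrizosa, Goerigk and Schöbel [CGS16] treat the repair distance and the quality of the repaired solution as two objectives. Once the quality is bounded, the task is to find a smallest ball that meets one set per scenario.

They give two ways of discarding scenarios. For convex problems with a finite uncertainty set, $n+1$ scenarios determine the radius [CGS16, Theorem 2]. A polytope of right-hand sides may be replaced by its vertices [CGS16, Corollary 1]. Their Example 5, three lines in the plane, shows that the second reduction fails for an uncertain matrix.

That example has another feature. All three lines are needed as long as they are the only scenarios. After passing to the convex hull of their coefficient vectors, two parallel lines determine the radius. Enlarging the uncertainty set has thus lowered the number of scenarios that matter. We determine how far this effect goes.

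*Our contributions.* We fix a *pattern*, which records the subspace in which each source of uncertainty can move the vector of objective and constraint values. We attach two numbers $\chi$ and $\tau$ to the pattern and prove the following.

- Exactly $\min\{n+1,\chi\}$ scenarios are needed in the worst case (Theorem 2). For independently uncertain rows, $e$ of which are equations, this is $\min\{n+1,2^e\}$, whatever the number of inequalities.
- If $\chi<\infty$, the infinitely many facilities can be replaced by $\chi$ explicit polyhedra, for the whole Pareto front at once (Theorem 1 and Corollary 1).
- With a tolerance $\eta$, the number of scenarios needed is $\Theta(\min\{n,\eta^{-\tau}\})$ in general and $\Theta(\min\{n,\eta^{-\tau/2}\})$ for uncertain right-hand sides (Theorems 3 and 4). The lower bounds hold for every norm, and even if the radius is only required up to a constant factor.

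*Overview.* Section 2 recalls the model and earlier reductions. Section 3 introduces $\chi$, $\tau$ and our main tools. We treat exact reduction in Section 4 and reduction with a tolerance in Section 5, and summarize in Section 6.

## 2 Recoverable robustness and scenario reduction

### 2.1 Uncertain linear problems

We consider $m$ rows. Row 1 is the objective, rows $2,\dots,m_1$ are inequalities, and the remaining rows are equations.

**Notation 1.** A *pattern* consists of integers $1\le m_1\le m$ and nonzero linear subspaces $L_1,\dots,L_q\subseteq\mathbb R^m$. An *instance* of the pattern in dimension $n$ consists of

- a nonempty polyhedron $\mathcal X\subseteq\mathbb R^n$ and a distance $d(x,y)=\|x-y\|$ given by a norm,
- an affine map $\xi_0:\mathbb R^n\to\mathbb R^m$, and
- for each *source* $j=1,\dots,q$, a nonempty polytope $\mathcal U_j$ of affine maps $\mathbb R^n\to L_j$.

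The uncertainty set is $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_q$. We call $\dim L_j$ the *rank* of source $j$.

For $\xi=(\xi_1,\dots,\xi_q)\in\mathcal U$ put $H(y,\xi)=\xi_0(y)+\sum_{j=1}^q\xi_j(y)$. The problem in scenario $\xi$ is
$$
\mathrm P(\xi)\qquad \min\{H_1(y,\xi):\ y\in\mathcal X,\ H_i(y,\xi)\le0\ (2\le i\le m_1),\ H_i(y,\xi)=0\ (i>m_1)\}.
$$
Every linear program with a polytope of data has this form, with $q=1$ and $L_1=\mathbb R^m$. The model of [CGS16] is
$$
(\mathrm{Rec})\qquad \min\Big(\sup_{\xi\in\mathcal U}H_1(y(\xi),\xi),\ \sup_{\xi\in\mathcal U}d(x,y(\xi))\Big),
$$
where $x\in\mathcal X$ and $y(\xi)$ is feasible for $\mathrm P(\xi)$. The $x$-part of a Pareto efficient solution is called *recoverable-robust*. Bounding the first objective by $\varepsilon$ gives the problem $(\mathrm{Rec}(\varepsilon))$.

Let $\Lambda=\mathbb R_+^{m_1}\times\mathbb R^{m-m_1}$ be the cone of multipliers. We write $u\preceq0$ if $\lambda^tu\le0$ for all $\lambda\in\Lambda$. The Euclidean norm is $|\cdot|$, and $\pi_j$ is the orthogonal projection onto $L_j$.

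**Notation 2.** For $\eta\ge0$ let
$$
\mathcal G^\eta_\varepsilon(\xi)=\{y\in\mathcal X:\ \lambda^t(H(y,\xi)-\varepsilon e_1)\le\eta\|\lambda\|_1\ \text{ for all }\lambda\in\Lambda\}.
$$
These are the points that violate each row, including the objective bound, by at most $\eta$. For nonempty $S\subseteq\mathcal U$ let
$$
r^\eta_\varepsilon(x,S)=\sup_{\xi\in S}d(x,\mathcal G^\eta_\varepsilon(\xi)),\qquad R^\eta_\varepsilon(S)=\inf_{x\in\mathcal X}r^\eta_\varepsilon(x,S),
$$
with $d(x,\emptyset)=\infty$. We omit the superscript if $\eta=0$.

Thus $R_\varepsilon(\mathcal U)$ is the optimal value of $(\mathrm{Rec}(\varepsilon))$. Scenario sets $S$ are always nonempty.

### 2.2 Known reductions

The bound $n+1$ comes from Helly's theorem and is classical in semi-infinite programming [Lev69]. For problems without recourse, Zhang et al. [ZGS+15] obtain bounds in terms of the dimension of the uncertainty. Here that dimension may grow with $n$, even for a single source of rank one.

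Constraint-wise uncertain inequalities gain nothing from recourse [BGGN04, MdH18]. Under standard assumptions a single worst scenario then exists [BB09]. This corresponds to $\chi=1$.

The closest predecessor of Theorem 1 is in interval analysis. Rohn [Roh81] and, for mixed systems, Hladík [Hla15, Proposition 8] decide whether all realizations of an interval system with $e$ equations are solvable by checking $2^e$ systems. We take from them the idea of sorting multipliers by sign. We use it for polytopes of data acting in arbitrary directions, and in the presence of a first stage. Some structure is necessary for tractability: the worst-case value of a linear program is NP-hard to compute already for one matrix parameter of unrestricted rank [BCLL26].

Testing a system through its aggregated inequalities is the idea behind Blackwell's condition [Bla56]. Mannor and Tsitsiklis [MT09] check that condition approximately in polynomial time for a fixed number of rows. Our upper bound for right-hand sides follows directly from [BI75] and the interpolation argument of [CGS16]. To our knowledge, the exact count, the exponent $\tau$ and the matching lower bounds are new.

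## 3 An approach through multipliers

### 3.1 Two invariants of a pattern

**Notation 3.** Suppose that $L_j=\mathbb Rp_j$ for all $j$. A *chamber* is a full-dimensional cone
$$
C=\{\lambda\in\Lambda:\ s^C_j\,p_j^t\lambda\ge0\ \text{ for all }j\},\qquad s^C\in\{-1,1\}^q .
$$
Let $\chi$ be the number of chambers. If some source has rank at least two, let $\chi=\infty$. For every pattern let
$$
\tau=\min_\Pi\sum_{J\in\Pi}(\dim L_J-1),\qquad L_J=\sum_{j\in J}L_j,
$$
where $\Pi$ ranges over the partitions of $\{1,\dots,q\}$.

The chambers cover $\Lambda$, and for fixed $m$ there are $O(q^{m-1})$ of them. The expression for $\tau$ is known as a *Dilworth truncation*. We have $0\le\tau\le m-1$, and $\tau=0$ holds exactly if $\chi<\infty$.

**Example 1.**

1. If each row is its own source, the chambers are orthants and $\chi=2^{m-m_1}$.
2. If one source acts on all rows, then $\tau=m-1$.
3. Let the equations be the node balances of a graph. Let each edge $uv$ carry an uncertain amount, so that $p_{uv}=e_u-e_v$. Then $\chi$ is the number of acyclic orientations of the graph [GZ83]. If there are two commodities, jointly uncertain on each edge, then $\tau$ is the rank of the graph in the generic rigidity matroid of the plane [LY82].

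### 3.2 Aggregated constraints as facilities

We first record when a polytope contains a recovery solution.

**Lemma 1.** *Let $Y\subseteq\mathcal X$ be a polytope and $\xi\in\mathcal U$. Suppose that for every $\lambda\in\Lambda$ some $y\in Y$ satisfies $\lambda^t(H(y,\xi)-\varepsilon e_1)\le\eta\|\lambda\|_1$. Then $Y$ meets $\mathcal G^\eta_\varepsilon(\xi)$.*

*Proof.* Otherwise the polytope $H(Y,\xi)-\varepsilon e_1$ is disjoint from the polyhedron $A=\{u:u\preceq0\}+[-\eta,\eta]^m$. So there is $\lambda$ whose minimum on the polytope exceeds its supremum on $A$. This supremum is finite, hence $\lambda\in\Lambda$ and it equals $\eta\|\lambda\|_1$. This contradicts the assumption. ∎

Fix $\varepsilon$. Call an affine function $g$ a *cut* if $g\le0$ on $\mathcal G_\varepsilon(\xi)$ for at least one $\xi\in\mathcal U$. A sum of cuts from different scenarios need not be a cut. The next lemma shows that a convex cone of cuts behaves like a single scenario.

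**Lemma 2.** *Let $\Gamma_1,\dots,\Gamma_k$ be finitely generated convex cones consisting of cuts, and let $Q_i=\{y\in\mathcal X:g(y)\le0\text{ for all }g\in\Gamma_i\}$.*

1. *We have $d(x,Q_i)\le r_\varepsilon(x,\mathcal U)$ for all $x$ and $i$.*
2. *There is $S\subseteq\mathcal U$ with $|S|\le\min\{n+1,k\}$ and $R_\varepsilon(S)\ge\rho:=\inf_{x\in\mathcal X}\max_i d(x,Q_i)$.*

*Proof.* We use the following form of duality. Consider the infimum of a finite nonnegative convex function over a nonempty polyhedron $W$, subject to $g\le0$ for all $g$ in a finitely generated cone $\Gamma$ of affine functions. Then a single $g\in\Gamma$ gives the same infimum. If the problem is feasible, take the combination of the generators given by a Kuhn–Tucker vector, which exists because all constraints are affine [Roc70, Corollary 28.2.2]. If it is infeasible, Farkas' lemma gives $g\in\Gamma$ that is positive on $W$.

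1. Apply this to $d(x,\cdot)$, $W=\mathcal X$ and $\Gamma_i$. The resulting $g$ is nonpositive on some $\mathcal G_\varepsilon(\xi)$. Hence $d(x,\mathcal G_\varepsilon(\xi))\ge d(x,Q_i)$.

2. The $k$ convex sets $\{x\in\mathcal X:d(x,Q_i)<\rho\}$ have no common point. By Helly's theorem we may keep at most $n+1$ indices without changing $\rho$, so assume $k\le n+1$.

   Apply duality to $\max_i d(x,y^i)$ on $W=\mathcal X^{k+1}$, with the cone of all functions $\sum_ig_i(y^i)$, $g_i\in\Gamma_i$. We obtain $g_1,\dots,g_k$ such that, on $W$,
$$
\sum_ig_i(y^i)\le0\quad\Longrightarrow\quad\max_i d(x,y^i)\ge\rho .
$$
   Choose $\xi^i$ with $g_i\le0$ on $\mathcal G_\varepsilon(\xi^i)$. Any points $y^i\in\mathcal G_\varepsilon(\xi^i)$ satisfy the premise. Hence $S=\{\xi^1,\dots,\xi^k\}$ is as required. ∎

Convexity and independence of the sources supply such cones.

**Lemma 3.** *Let $C\subseteq\Lambda$ be a polyhedral cone. Let $c,w_1,\dots,w_q\in\mathbb R^m$ satisfy $w_j^t\lambda\ge0$ for all $j$ and all $\lambda\in C$. Then the functions*
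$$
g_{\lambda,\xi}(y)=\lambda^t(\xi_0(y)-c)+\sum_{j=1}^q(w_j^t\lambda)\,w_j^t\xi_j(y),\qquad\lambda\in C,\ \xi\in\mathcal U,\tag{1}
$$
*form a finitely generated convex cone.*

*Proof.* The set is closed under nonnegative scaling. Given $(\lambda,\xi)$ and $(\lambda',\xi')$, put
$$
\xi''_j=\frac{(w_j^t\lambda)\,\xi_j+(w_j^t\lambda')\,\xi'_j}{w_j^t(\lambda+\lambda')}\in\mathcal U_j,
$$
or $\xi_j''=\xi_j$ if the denominator vanishes. Then $g_{\lambda,\xi}+g_{\lambda',\xi'}=g_{\lambda+\lambda',\xi''}$. Since (1) is linear in $\lambda$ and affine in $\xi$, the cone is generated by the functions with $\lambda$ a generator of $C$ and $\xi$ a vertex of $\mathcal U$. ∎

## 4 Exact reduction

### 4.1 Sources of rank one

Let $L_j=\mathbb Rp_j$ for all $j$. To a chamber $C$ we assign the facility
$$
Q_\varepsilon(C)=\{y\in\mathcal X:\ \lambda^t(H(y,\xi)-\varepsilon e_1)\le0\ \text{ for all }\lambda\in C,\ \xi\in\mathcal U\}.
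$$

**Theorem 1.** *Let all sources have rank one. Then for all $x\in\mathcal X$ and all $\varepsilon$,*
$$
r_\varepsilon(x,\mathcal U)=\max_C\,d(x,Q_\varepsilon(C)).\tag{2}
$$
*For every $\varepsilon$ there is $S\subseteq\mathcal U$ with $|S|\le\min\{n+1,\chi\}$ and $R_\varepsilon(S)=R_\varepsilon(\mathcal U)$.*

*Proof.* For a chamber $C$, use Lemma 3 with $c=\varepsilon e_1$ and $w_j=s^C_jp_j/|p_j|$. Since $\xi_j(y)\in\mathbb Rw_j$, the function (1) equals $\lambda^t(H(y,\xi)-\varepsilon e_1)$, which is a cut. The first part of Lemma 2 gives "$\ge$" in (2).

For the converse we may assume that no $Q_\varepsilon(C)$ is empty. Let $y^C\in Q_\varepsilon(C)$ be nearest to $x$, and let $Y$ be the convex hull of these points. The chambers cover $\Lambda$, so by Lemma 1 the polytope $Y$ meets every $\mathcal G_\varepsilon(\xi)$. All points of $Y$ are within distance $\max_Cd(x,y^C)$ of $x$. This proves (2).

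The last claim follows from (2), the second part of Lemma 2, and $R_\varepsilon(S)\le R_\varepsilon(\mathcal U)$. ∎

The new facilities have short descriptions. Write the vertices of $\mathcal U_j$ as $h(\cdot)\,p_j$ with $h\in V_j$, where $V_j$ is a finite set of real affine functions.

**Corollary 1.** *If all sources have rank one, then (Rec) has the same Pareto front and the same recoverable-robust solutions as*
$$
\begin{aligned}
\min\ &(z,r)\\
\text{s.t. }&\xi_0(y^C)+\textstyle\sum_jt^C_jp_j-ze_1\preceq0&&\text{for all }C,\\
&s^C_jt^C_j\ge s^C_jh(y^C)&&\text{for all }C,\ j,\ h\in V_j,\\
&d(x,y^C)\le r,\quad x,y^C\in\mathcal X,\quad t^C\in\mathbb R^q&&\text{for all }C.
\end{aligned}
$$

*Proof.* Fix $C$ and $y\in\mathcal X$, and write $s=s^C$. Let $\bar t_j=s_j\max_{h\in V_j}s_jh(y)$ and $u=\xi_0(y)+\sum_j\bar t_jp_j-ze_1$. Then $y\in Q_z(C)$ if and only if $\lambda^tu\le0$ on $C$. By Farkas' lemma this means that $u+\sum_j\mu_js_jp_j\preceq0$ for some $\mu\ge0$. With $t_j=\bar t_j+\mu_js_j$, these are the first two groups of constraints.

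By (2), a triple $(x,z,r)$ therefore extends to a feasible solution exactly if $r_z(x,\mathcal U)\le r$. This holds exactly if $x$ has a recovery strategy with objective values at most $(z,r)$ in (Rec). ∎

Suppose that the data are rational, the sets $V_j$ are listed, and the norm is a block norm given by its vertices or facets. Then this is a linear program of size polynomial in $\chi$ and the input. The chambers can be listed by inserting one hyperplane at a time, with one linear program per test. So $(\mathrm{Rec}(\varepsilon))$ is polynomially solvable in two cases:

- a fixed number of uncertain rows with any number of rank-one sources, and
- any number of independently uncertain rows with a fixed number of equations among them.

**Example 2.** Let the objective $f$ be certain, and let there be one uncertain equation $h(y)=0$ with $h\in\operatorname{conv}V$. The two facilities are
$$
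Q^\pm=\{y\in\mathcal X:\ f(y)\le\varepsilon,\ \pm h(y)\le0\text{ for all }h\in V\}.
$$
In every dimension and for every norm, the optimal radius is half the distance between $Q^+$ and $Q^-$. The midpoint of a closest pair is optimal.

In [CGS16, Example 5] we have $V=\{y_1,\ y_2,\ y_1+y_2-2\}$ and a constant objective. The closest pair is $(0,0)$ and $(1,1)$, so the point $(\frac12,\frac12)$ found there is optimal. The scenarios $\frac12(y_1+y_2)=0$ and $y_1+y_2=2$ already force its radius $1/\sqrt2$.

### 4.2 The exact number of scenarios

We now allow sources of any rank. The next lemma builds a system whose scenarios can force any prescribed vertex of the standard simplex $\Delta\subseteq\mathbb R^k$.

**Lemma 4.** *Let $k$ be an integer with $2\le k\le\chi$, and let $\xi_0=0$. There are polytopes $\mathcal U_j$ of linear maps $\mathbb R^k\to L_j$, with $|\xi_j|\le1$ on $\Delta$ for all $\xi_j\in\mathcal U_j$, and scenarios $\xi^1,\dots,\xi^k\in\mathcal U$ such that:*

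1. *For every $\xi\in\mathcal U$, some $\beta\in\Delta$ satisfies $H(\beta,\xi)\preceq0$.*
2. *If $\beta\in\mathbb R^k$, $\sum_i\beta_i=1$ and $H(\beta,\xi^v)\preceq0$, then $\beta_v\ge1$.*

*Proof.* We cut $\Lambda$ into $k$ full-dimensional cells. Each cell is given by a list $N$ of pairs $(j,p)$ with $p$ a unit vector in $L_j$, and equals $\{\lambda\in\Lambda:p^t\lambda\ge0\text{ for all }(j,p)\in N\}$. We start with the empty list. If $p\in L_j$ is a unit vector and $p^\perp$ meets the interior of a cell, we may split that cell by appending $(j,p)$ and $(j,-p)$, respectively.

A split is possible as long as there are fewer than $\chi$ cells. If $\dim L_j\ge2$, some unit vector of $L_j$ is orthogonal to any given interior point. If all $L_j$ are lines and no split is possible, then each cell lies in a chamber, so there are at least $\chi$ cells.

We obtain cells $K_1,\dots,K_k$ covering $\Lambda$, with lists $N_1,\dots,N_k$. For $v\ne i$, the split that separated the two cells gives
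$$
(j,p)\in N_v\quad\text{with}\quad(j,-p)\in N_i.\tag{3}
$$
Let $Z_{ji}=\operatorname{conv}(\{0\}\cup\{-p:(j,p)\in N_i\})$. Let $\mathcal U_j$ consist of the maps $\beta\mapsto\sum_i\beta_ia_{ji}$ with $a_{ji}\in Z_{ji}$.

If $\lambda\in K_i$, then $\lambda^tH(e_i,\xi)=\sum_j\lambda^ta_{ji}\le0$ for every $\xi$. Lemma 1 gives the first claim.

For the second claim, take $\lambda$ in the interior of $K_v$. For each $i\neq v$ choose $(j,p)$ as in (3). Then $p\in Z_{ji}$ and $\lambda^tp>0$. For a sufficiently small $c>0$, common to all $i$, we may therefore set $a_{ji}=cp/(\lambda^tp)$. Set all other columns to zero, and call this scenario $\xi^v$. It satisfies $\lambda^tH(\beta,\xi^v)=c\sum_{i\ne v}\beta_i=c(1-\beta_v)$. ∎

**Notation 4.** Let $\operatorname{hel}(n)$ be the least $k$ such that
$$
R_\varepsilon(\mathcal U)=\sup\{R_\varepsilon(S):S\subseteq\mathcal U,\ |S|\le k\}
$$
for all $\varepsilon$ and all instances of the pattern in dimension $n$ with bounded $\mathcal X$.

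By Theorem 1, for $\chi<\infty$ the supremum with $k=\min\{n+1,\chi\}$ is attained and boundedness is not needed.

**Theorem 2.** *For every pattern and every $n\ge1$,*
$$
\operatorname{hel}(n)=\min\{n+1,\chi\}.
$$
*The lower bound is attained for the Euclidean norm, and it also holds with $\mathcal X=\mathbb R^n$.*

*Proof.* If $\rho<R_\varepsilon(\mathcal U)$, the compact convex sets $\{x\in\mathcal X:d(x,\mathcal G_\varepsilon(\xi))\le\rho\}$ have no common point. By Helly's theorem at most $n+1$ of them have none. Together with Theorem 1 this gives the upper bound.

For the lower bound let $k=\min\{n+1,\chi\}$, where we may assume $k\ge2$. Take unit vectors $u_1,\dots,u_k\in\mathbb R^n$ with $u_i^tu_v=-1/(k-1)$ for $i\ne v$. They sum to zero and are the vertices of a regular simplex $T$. The functions
$$
\beta_v(y)=\frac{1+(k-1)u_v^ty}{k}
$$
sum to one and map $T$ onto $\Delta$. Substitute them into the system of Lemma 4. Let $\varepsilon=0$, and let $\mathcal X$ be any polyhedron containing $T$.

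Every $\mathcal G_0(\xi)$ meets $T$, so $r_0(0,\mathcal U)\le1$. Moreover, $\mathcal G_0(\xi^v)\subseteq\{y:u_v^ty\ge1\}$, and every $x$ satisfies $u_v^tx\le0$ for some $v$. Hence $R_0(\mathcal U)=1$.

Given $k-1$ scenarios, choose recovery solutions $y^1,\dots,y^{k-1}\in T$. The function $\min_{x\in T}\max_i|x-y^i|$ is convex on $T^{k-1}$, so it is largest when all $y^i$ are vertices. These vertices lie in a common facet of $T$, whose circumradius is $\sqrt{1-(k-1)^{-2}}$. This number is less than one and bounds $R_0(S)$ for all $|S|\le k-1$. ∎

In particular, as soon as one source moves two rows independently, the bound $n+1$ cannot be improved.

## 5 Reduction with a tolerance

We now allow each row to be violated by $\eta\in(0,1]$, measured against the size of the perturbations. All constants in this section depend only on the pattern.

**Notation 5.** An instance is *normalized* if $|\xi_j(y)|\le1$ for all $j\ge1$, $\xi_j\in\mathcal U_j$ and $y\in\mathcal X$. It has *right-hand side uncertainty* if all these maps $\xi_j$ are constant. A set $S\subseteq\mathcal U$ is an *$\eta$-core set* for $\varepsilon$ if
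$$
R^\eta_\varepsilon(\mathcal U)\le R_\varepsilon(S).
$$

The radius of such a set lies between the radii of the relaxed and the original problem.

### 5.1 Upper bounds

**Theorem 3.** *Consider a normalized instance.*

1. *There are $O(\eta^{-\tau})$ polyhedra $Q_{\varepsilon,i}$, given by linear inequalities in $(y,\varepsilon)$, such that for all $x\in\mathcal X$ and all $\varepsilon$,*
$$
r^\eta_\varepsilon(x,\mathcal U)\le\max_id(x,Q_{\varepsilon,i})\le r_\varepsilon(x,\mathcal U).\tag{4}
$$
   *For every $\varepsilon$ there is an $\eta$-core set of size $O(\min\{n,\eta^{-\tau}\})$.*
2. *For right-hand side uncertainty there is one of size $O(\min\{n,\eta^{-\tau/2}\})$.*

*Proof.* Let $\Pi$ be a partition attaining $\tau$, and let $\pi_J$ be the orthogonal projection onto $L_J$.

*Part 1.* Put $\gamma=\eta/(2q)$. For $J\in\Pi$, take the cones over the cells of a fine grid on the boundary of a cube in $L_J$ centered at the origin. This covers $L_J$ by $O(\gamma^{1-\dim L_J})$ polyhedral cones $E$, each with a unit vector $w\in E$ such that $\big|u-|u|w\big|\le\gamma|u|$ on $E$. In particular,
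$$
w^tu\ge0\quad\text{and}\quad|u-(w^tu)w|\le\gamma|u|\qquad\text{for }u\in E.\tag{5}
$$

Choose an orthant contained in $\Lambda$, with sign vector $s$, and one cone $E_J$ for each $J\in\Pi$. Let $C$ be the set of $\lambda$ in this orthant with $\pi_J\lambda\in E_J$ for all $J$. These $O(\eta^{-\tau})$ cones $C$ cover $\Lambda$.

Apply Lemma 3 to $C$ with $c=\varepsilon e_1+\frac\eta2s$, letting $w_j$ be the unit vector of $E_J$ for $j\in J$. By (5) and the normalization,
$$
|\lambda^t\xi_j(y)-(w_j^t\lambda)\,w_j^t\xi_j(y)|\le\gamma\|\lambda\|_1\qquad\text{for }\lambda\in C,\ y\in\mathcal X.
$$
Summing over $j$ and using $\lambda^ts=\|\lambda\|_1$, we get on $\mathcal X$
$$
\lambda^t(H(y,\xi)-\varepsilon e_1)-\eta\|\lambda\|_1\ \le\ g_{\lambda,\xi}(y)\ \le\ \lambda^t(H(y,\xi)-\varepsilon e_1).\tag{6}
$$

By the right inequality in (6), each $C$ yields a cone of cuts. Let the $Q_{\varepsilon,i}$ be the corresponding polyhedra of Lemma 2. That lemma gives the right inequality in (4).

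If no $Q_{\varepsilon,i}$ is empty, take in each a point nearest to $x$. By the left inequality in (6) and Lemma 1, the convex hull of these points meets every $\mathcal G^\eta_\varepsilon(\xi)$. This proves the left inequality in (4). The second part of Lemma 2 now gives the core set.

*Part 2.* We use the theorem of Bronshtein and Ivanov [BI75]: a compact convex subset of the unit ball of $\mathbb R^l$ contains $O_l(\gamma^{-(l-1)/2})$ points whose convex hull is within Hausdorff distance $\gamma$ of it. Apply it, after scaling, to each set $\sum_{j\in J}\mathcal U_j\subseteq L_J$, with error $\eta/q$. Combining one chosen point for each $J$ in all possible ways gives a set $S$ of $O(\eta^{-\tau/2})$ scenarios.

For every $\xi\in\mathcal U$, the vector $\sum_{j\ge1}\xi_j$ is within distance $\eta$ of a convex combination of the corresponding vectors of $S$. The same combination of recovery solutions for $S$ lies in $\mathcal G^\eta_\varepsilon(\xi)$. Hence $r^\eta_\varepsilon(x,\mathcal U)\le r_\varepsilon(x,S)$ for all $x$. As in Lemma 2, Helly's theorem reduces $S$ to at most $n+1$ scenarios with the same optimal radius. ∎

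### 5.2 Lower bounds

We first show how mutually exclusive demands of $k$ scenarios can be turned into a gap in the radius.

**Lemma 5.** *Consider a normalized instance with a polytope $B\subseteq\mathbb R^l$ in the role of $\mathcal X$. Let $\eta\ge0$ and $\alpha k>1$. Suppose there are scenarios $\xi^1,\dots,\xi^k$ and affine functions $\varphi_1,\dots,\varphi_k$ such that*

- *(i) $\mathcal G_0(\xi)\ne\emptyset$ for all $\xi\in\mathcal U$,*
- *(ii) $\varphi_v\ge\alpha$ on $\mathcal G^\eta_0(\xi^v)$ for all $v$,*
- *(iii) $\sum_v\max\{\varphi_v,0\}\le1$ on $B$.*

*Then for every $n\ge l+k$, every norm on $\mathbb R^n$ and every $M\ge1$, there is a normalized instance of the same pattern with*
$$
M\,R_0(S)<R^\eta_0(\mathcal U)<\infty\qquad\text{for all }|S|<\alpha k.\tag{7}
$$
*The construction preserves right-hand side uncertainty.*

*Proof.* Let $\sigma=\lceil\alpha k\rceil-1$ and $\mu>0$. Put
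$$
\mathcal X=\Big\{(\mu b,t,0)\in\mathbb R^l\times\mathbb R^k\times\mathbb R^{n-l-k}:\ b\in B,\ t\ge0,\ t_v\ge\varphi_v(b)\ \forall v,\ \sum_vt_v\le\sigma\Big\},
$$
and let all maps act on $b$ as before.

Let $|S|\le\sigma$. By (i), choose a solution $b^\xi\in B$ for each $\xi\in S$, and put $t_v=\sum_{\xi\in S}\max\{\varphi_v(b^\xi),0\}$. By (iii), the points $(\mu b^\xi,t,0)$ lie in $\mathcal X$, so they are recovery solutions. They differ only in their first block. Hence $R_0(S)\le\mu\operatorname{diam}(B\times\{0\})$. The case $|S|=1$ also shows that every scenario is feasible, so $R^\eta_0(\mathcal U)<\infty$.

On the other hand, each $x\in\mathcal X$ has a coordinate $t_v\le\sigma/k$. By (ii), this coordinate is at least $\alpha$ on $\mathcal G^\eta_0(\xi^v)$. Choose $c>0$ with $\|\cdot\|\ge c\|\cdot\|_\infty$. Then $R^\eta_0(\mathcal U)\ge c(\alpha-\sigma/k)>0$, independently of $\mu$. A small $\mu$ gives (7). ∎

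Taking the system of Lemma 4 with $B=\Delta$, $\varphi_v=\beta_v$, $\alpha=1$ and $\eta=0$ gives a complement to Theorem 2.

**Corollary 2.** *Let $2\le k\le\chi$ and $n\ge2k$. For every norm and every $M\ge1$, there is an instance in which all sets of fewer than $k$ scenarios underestimate the radius by a factor of more than $M$.*

Thus the dimension-free core sets for enclosing balls of Euclidean point sets [BC08] have no counterpart when $\chi=\infty$, unless the constraints are relaxed.

To match the exponent of Theorem 3 we need many multipliers that the sources can tell apart. We use a theorem of Lovász [Lov77], for which Raz and Wigderson [RW19] give a full proof. It states that for all $\lambda$ outside a proper algebraic subset of $\mathbb R^m$,
$$
\dim\sum_{j=1}^q(L_j\cap\lambda^\perp)=\tau.\tag{8}
$$
Write $\theta_j(\lambda)=\pi_j\lambda/|\pi_j\lambda|$ whenever $\pi_j\lambda\neq0$.

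**Lemma 6.** *There are $c_0,\kappa>0$ with the following property. For every $\gamma>0$ there are at least $c_0\gamma^{-\tau}$ multipliers $\lambda^v\in\Lambda$ with $\|\lambda^v\|_1\le1$ and $|\pi_j\lambda^v|\ge\kappa$ for all $j$ that are $\gamma$-separated, meaning*
$$
\max_j|\theta_j(\lambda^v)-\theta_j(\lambda^{v'})|\ge\gamma\qquad\text{for }v\ne v'.
$$

*Proof.* Choose $\lambda^0$ in the interior of $\Lambda$ that satisfies (8), $\|\lambda^0\|_1<1$ and $\pi_j\lambda^0\ne0$ for all $j$. The derivative of $\theta_j$ at $\lambda^0$ is $|\pi_j\lambda^0|^{-1}$ times the orthogonal projection onto $L_j\cap(\lambda^0)^\perp$. So the derivative of $(\theta_1,\dots,\theta_q)$ is injective on $V=\sum_j(L_j\cap(\lambda^0)^\perp)$, and $\dim V=\tau$.

By continuity there are $c',\kappa>0$ and a small $\tau$-dimensional cube in $(\lambda^0+V)\cap\Lambda$ on which $\|\lambda\|_1\le1$, $|\pi_j\lambda|\ge\kappa$ and
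$$
\max_j|\theta_j(\lambda)-\theta_j(\lambda')|\ge c'|\lambda-\lambda'|.
$$
Take a grid of spacing $\gamma/c'$ in this cube. ∎

**Theorem 4.** *For every pattern there is $c>0$ such that the following holds for all $n$, all norms on $\mathbb R^n$, all $\eta\in(0,1]$ and all $M\ge1$.*

1. *Some normalized instance satisfies $M R_0(S)<R^\eta_0(\mathcal U)<\infty$ for all $S$ with $|S|<c\min\{n,\eta^{-\tau}\}$.*
2. *Some normalized instance with right-hand side uncertainty satisfies this for all $S$ with $|S|<c\min\{n,\eta^{-\tau/2}\}$.*

*In particular, both core set sizes in Theorem 3 are optimal up to constant factors.*

*Proof.* In both parts we apply Lemma 5 with $\alpha=\frac12$. If the number $k$ chosen below is at most two, then the minimum in the claim is bounded by a constant, and the claim is vacuous for small $c$. So assume $k\ge3$. We abbreviate $\theta^v_j=\theta_j(\lambda^v)$.

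*Part 1.* Put $\gamma=2\eta/\kappa$ and
$$
k=\min\big\{\lceil c_0(4\gamma)^{-\tau}\rceil,\ \lfloor n/(qm+2)\rfloor\big\}.
$$
By Lemma 6, take $4\gamma$-separated multipliers $\lambda^1,\dots,\lambda^k$. Let $W_j$ be a finite set of unit vectors of $L_j$ such that every unit vector of $L_j$ is within distance $\gamma$ of one of them.

We work in $\mathbb R^l$ with $l=k(qm+1)$, with coordinates $b^v_j\in\mathbb R^m$ and $\varphi_v\in\mathbb R$. For $w\in W_1\times\dots\times W_q$ define a point $b(w)$ by
$$
b^v_j(w)=\begin{cases}\dfrac{\theta^v_j-w_j}{|\theta^v_j-w_j|}&\text{if }|\theta^v_j-w_j|\ge2\gamma,\\[2mm]0&\text{otherwise,}\end{cases}
\qquad
\varphi_v(w)=\begin{cases}1&\text{if }b^v_j(w)=0\text{ for all }j,\\0&\text{otherwise.}\end{cases}
$$
Since $\theta^v_j$ and $w_j$ are unit vectors, every nonzero $b^v_j(w)$ satisfies
$$
(\theta^v_j)^tb^v_j(w)=-w_j^tb^v_j(w)=\tfrac12|\theta^v_j-w_j|\ge\gamma.\tag{9}
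$$
Let $B$ be the convex hull of the points $b(w)$. Put $\xi_0=0$, $\xi^v_j(b)=\pi_jb^v_j$ and $\mathcal U_j=\operatorname{conv}\{\xi^1_j,\dots,\xi^k_j\}$. This instance is normalized. We check the conditions of Lemma 5.

(i) Given $\lambda\in\Lambda$, choose $w$ with $|w_j-\theta_j(\lambda)|\le\gamma$ whenever $\pi_j\lambda\neq0$. For such $j$, (9) gives $\theta_j(\lambda)^tb^v_j(w)\le0$ for all $v$. Hence $\lambda^tb^v_j(w)\le0$ for all $v$ and $j$, and so $\lambda^tH(b(w),\xi)\le0$ for all $\xi\in\mathcal U$. Now apply Lemma 1.

(ii) By (9),
$$
(\lambda^v)^tH(b(w),\xi^v)=\sum_j|\pi_j\lambda^v|\,(\theta^v_j)^tb^v_j(w)\ \ge\ \kappa\gamma\,(1-\varphi_v(w))=2\eta\,(1-\varphi_v(w)).
$$
Both ends are affine in $b$, so the inequality holds on all of $B$. On $\mathcal G^\eta_0(\xi^v)$ the left side is at most $\eta$. Hence $\varphi_v\ge\frac12$ there.

(iii) If $\varphi_v(w)=1$, then $\max_j|\theta^v_j-w_j|<2\gamma$. By separation this happens for at most one $v$. So $\varphi\ge0$ and $\sum_v\varphi_v\le1$ on $B$.

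Since $l+k\le n$, Lemma 5 gives the claim for all $|S|<k/2$.

*Part 2.* Put $\gamma=\sqrt{\eta/\kappa}$ and $k=\min\{\lceil c_0(4\gamma)^{-\tau}\rceil,\ n-m\}$, and again take $k$ multipliers that are $4\gamma$-separated. Define
$$
\mathcal U_j=\operatorname{conv}\{\theta^1_j,\dots,\theta^k_j\},\qquad B=\sum_j\mathcal U_j\subseteq\mathbb R^m,\qquad H(b,\xi)=-b+\sum_{j\ge1}\xi_j .
$$
Let $\xi^v=(\theta^v_1,\dots,\theta^v_q)$ and $\varphi_v(b)=1-(\lambda^v)^tH(b,\xi^v)/(2\eta)$.

Condition (i) holds with $b=\sum_{j\ge1}\xi_j$, and (ii) holds by the definition of $\varphi_v$. For (iii), write $b=\sum_jb_j$ with $b_j\in\mathcal U_j$. As $|b_j|\le1$,
$$
(\lambda^v)^tH(b,\xi^v)=\sum_j|\pi_j\lambda^v|\big(1-(\theta^v_j)^tb_j\big)\ \ge\ \frac\kappa2\max_j|\theta^v_j-b_j|^2 .
$$
So $\varphi_v(b)\le1$, and $\varphi_v(b)>0$ implies $\max_j|\theta^v_j-b_j|<2\gamma$. The latter holds for at most one $v$. Lemma 5 completes the proof. ∎

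## 6 Summary and conclusion

We have determined, for every pattern of independent convex sources, how many scenarios the recovery radius depends on in the worst case. Table 1 collects the results.

| sources | requirement | number of scenarios | reference |
|---|---|---|---|
| one per row, $e$ equations | exact | $\min\{n+1,2^e\}$ | Theorems 1, 2 |
| all of rank one | exact | $\min\{n+1,\chi\}$ | Theorems 1, 2 |
| some of rank at least two | exact | $n+1$ | Theorem 2 |
| arbitrary | tolerance $\eta$ | $\Theta(\min\{n,\eta^{-\tau}\})$ | Theorems 3, 4 |
| right-hand side only | tolerance $\eta$ | $\Theta(\min\{n,\eta^{-\tau/2}\})$ | Theorems 3, 4 |

*Table 1: Worst-case number of scenarios for $(\mathrm{Rec}(\varepsilon))$.*

In high dimension, making the matrix uncertain therefore squares the number of scenarios needed for a given tolerance.

The selected scenarios certify the optimal radius, but a center for them need not be a center for $\mathcal U$. Centers are obtained from the polyhedra in (2), or up to the tolerance from those in (4). These polyhedra describe all values of $\varepsilon$ at once, whereas the selected scenarios may change with $\varepsilon$. We have not determined how many original scenarios are needed to certify the entire Pareto front under matrix uncertainty.
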